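# Saturation of weak rescaled pure greedy learning on every uniformly bounded infinite-dimensional dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Liu and Ye bounded the risk of the regression estimator that runs the weak rescaled pure greedy algorithm (WRPGA) and stops it by a complexity penalty. We prove that their rate on the convex hull is sharp for each uniformly bounded dictionary with infinite-dimensional span. Even with exact selection, the worst-case risk is at least $c(\log n/n)^{1/2}$ for infinitely many sample sizes $n$. If such a dictionary has an intercept and $\sum t_k^2=\infty$, the dependence on the weakness sequence $\{t_k\}$ is sharp in the same sense. For one dictionary of analytic kernels, we determine the worst-case risk on classes defined by the K-functional, up to constants, for all large $n$ and all weakness sequences. On the convex hull of that dictionary, orthogonal greedy learning with the same penalty has risk $O(\log^2 n/n)$.

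**Keywords:** Least squares regression; Rescaled pure greedy algorithm; Lower bound; Weakness sequence; K-functional

## 1 Introduction

Greedy regression builds an estimator from a large dictionary $\mathcal D$, one atom at a time. The orthogonal greedy algorithm (OGA) refits all coefficients after each selection. Petrova's rescaled pure greedy algorithm (RPGA) and its weak version, the WRPGA, adjust only one common factor [3, 4]. Both the OGA and the RPGA approximate the convex hull of $\mathcal D$ with error $O(k^{-1/2})$ after $k$ steps [3, 5].

Their learning guarantees also agree. Barron et al. [2] obtained the risk $O((\log n/n)^{1/2})$ for the OGA with penalized stopping. Guo, Liu and Ye [1] obtained the same order for the weak rescaled pure greedy learning algorithm (WRPGLA), and concluded that its cheaper steps cost no accuracy. These guarantees are uniform over dictionaries. The OGA is much faster when the convex hull has small entropy [6, 7], so one may ask which dictionaries speed up the WRPGLA.

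The lower bounds known to us do not answer this. Those for greedy approximation use orthonormal or specially constructed dictionaries [5, 8, 9]. Minimax bounds such as [10] need many nearly orthogonal atoms. The closest result for an arbitrary dictionary is the dichotomy of Borodin and Kopecká [11]: the pure greedy algorithm (PGA) converges either geometrically or arbitrarily slowly. Their slow targets range over the whole Hilbert space, so the rate on the convex hull is left open.

We prove the following.

* For every dictionary and constant weakness, the worst-case error of the WRPGA on the convex hull either decays geometrically or exceeds an absolute multiple of $k^{-1/2}$ infinitely often (Theorem 1).
* For every uniformly bounded dictionary with infinite-dimensional span, the worst-case risk of the WRPGLA on the convex hull is at least $c(\log n/n)^{1/2}$ infinitely often. If the dictionary also has an intercept, as defined in Sect. 3, the bound of [1] is sharp in this sense for every weakness sequence with $\sum t_k^2=\infty$ (Theorem 2, Corollary 5.1).
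* For a dictionary of Poisson kernels, the K-functional bound is attained for all large $n$ and all weakness sequences (Theorem 3). In particular, the factor $t_0^{-p}$ in [1, Corollary 5.2] can be lowered to $t_0^{-(2-p)}$ and no further.
* On the convex hull of the same dictionary, orthogonal greedy learning has risk $O(\log^2n/n)$ after $O(\log n)$ steps (Theorem 4). The RPGA needs at least $cn/\log^2n$ steps to guarantee this risk, whatever its stopping rule.

The lower bounds are worst-case statements, and the target may depend on $n$. They rest on the fact that an iteration with little error left to remove cannot quickly accumulate coefficient mass. A related use of the total step length appears in Canon and Cullum's analysis of the Frank–Wolfe method [12]. Here the rescaling factors must also be controlled, for finite samples and an arbitrary dictionary.

Section 2 fixes notation. Section 3 states the main theorems, and Sect. 4 proves them. Section 5 derives the learning rates, a consistency criterion and the comparison with the OGA.

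## 2 Preliminaries

### 2.1 Least squares regression

Fix a probability measure $\rho_X$ on a compact metric space $X$, and a number $B\ge1$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge30$, is drawn independently from a measure $\rho$ on $X\times[-B,B]$ with marginal $\rho_X$. The regression function is $f_\rho(x)=E(y\mid x)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$, and set
$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^n u(x_i)v(x_i),\qquad Q(v)=\|y-v\|_n^2-\|y-f_\rho\|_n^2,\qquad \ell_n=\frac{\log n}{n}.$$
Truncation to $[-B,B]$ is denoted by $\Pi$. It satisfies $Q(\Pi v)\le Q(v)$.

### 2.2 Weak rescaled pure greedy algorithm

A dictionary $\mathcal D$ is a symmetric set of unit vectors in a real Hilbert space. Let $\mathcal H$ be its closed span and $A(\mathcal D)$ its closed convex hull. The space $\mathcal A_1(\mathcal D)$ has unit ball $A(\mathcal D)$. Put
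$$\|u\|_{\mathcal D}=\sup_{g\in\mathcal D}|\langle u,g\rangle|,\qquad K(f,s)=\inf_{h\in\mathcal A_1(\mathcal D)}\{\|f-h\|+s\|h\|_{\mathcal A_1(\mathcal D)}\}.$$
For a weakness sequence $\tau=\{t_k\}\subset(0,1]$, let $T_k=\sum_{i=1}^kt_i^2$.

**WRPGA:** Start from $f_0=0$. At step $k$, select $\varphi_k\in\mathcal D$ with
$$|\langle f-f_{k-1},\varphi_k\rangle|\ge t_k\|f-f_{k-1}\|_{\mathcal D},\tag{1}$$
and set
$$\lambda_k=\langle f-f_{k-1},\varphi_k\rangle,\quad \hat f_k=f_{k-1}+\lambda_k\varphi_k,\quad s_k=\frac{\langle f,\hat f_k\rangle}{\|\hat f_k\|^2},\quad f_k=s_k\hat f_k.\tag{2}$$

We take $f_k=0$ if $\hat f_k=0$, and assume that a maximizer exists when $t_k=1$. A *realization* is a sequence of selections obeying (1). A step is *exact* if it selects a maximizer. The RPGA uses exact steps only, so it is a realization for every $\tau$.

Since $f_k$ is the projection of $f$ onto the span of $\hat f_k$,
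$$\langle f-f_k,f_k\rangle=0,\qquad \|f-f_k\|^2\le\|f-f_{k-1}\|^2-\lambda_k^2.\tag{3}$$
In particular, $\|f_k\|^2=\|f\|^2-\|f-f_k\|^2$ is nondecreasing.

## 3 Lower bounds for weak rescaled pure greedy learning

Let $\mathcal D\subset L^2_{\rho_X}$. Fix $a\ge1$ and increasing nonempty search sets $\mathcal D^{(n)}\subset\mathcal D$ with $\#\mathcal D^{(n)}\le n^a$. As in [1], fix $\kappa\ge2568B^4(a+5)$.

**WRPGLA:**

*Step 1.* Run the WRPGA on $y$ in the empirical inner product, with the atoms $\psi/\|\psi\|_n$, where $\psi\in\mathcal D^{(n)}$ and $\|\psi\|_n\neq0$.

*Step 2.* Return $f_{\mathbf z}=\Pi f_{k^*}$, where
$$k^*\in\arg\min_{k\ge1}\{\|y-\Pi f_k\|_n^2+\kappa k\ell_n\}.\tag{4}$$

For a class $\mathcal F$, let $R_n(\mathcal F,\tau)$ be the supremum of $E\|f_{\mathbf z}-f_\rho\|^2$ over all measurable selection rules obeying (1) and all $\rho$ with $f_\rho\in\mathcal F$.

Inequality (17) of [1] states that, for $k\ge1$ and $h\in\operatorname{Span}\mathcal D^{(n)}$,
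$$E\|f_{\mathbf z}-f_\rho\|^2\le 8\|h\|^2_{\mathcal A_1(\mathcal D^{(n)})}/T_k+2\|f_\rho-h\|^2+Ck\ell_n.\tag{5}$$
For upper bounds only, we use the following condition on the search sets.

**(N)** For some $C$ and all $n$, each atom of $\mathcal D$ lies within $Cn^{-1/2}$ of $CA(\mathcal D^{(n)})$.

By convexity, (N) extends to every element of $A(\mathcal D)$. Then (5) gives
$$E\|f_{\mathbf z}-f_\rho\|^2\le C\bigl(K(f_\rho,T_k^{-1/2})^2+k\ell_n\bigr).\tag{6}$$
Here we use $1/n\le1/T_k$ for $k\le n$, and the trivial bound $4B^2$ for $k>n$.

Call a positive function $\Lambda$ on $(0,\infty)$ a *majorant* if $\Lambda$ is nondecreasing, $\Lambda(s)/s$ is nonincreasing and $\Lambda(1)\ge1$. Define
$$\mathcal K_\Lambda=\{f\in\mathcal H:K(f,s)\le\Lambda(s)\text{ for all }s>0\},$$
$$\Psi_n(\tau,\Lambda)=\min\Bigl\{1,\ \min_{k\ge1}\bigl(\Lambda(T_k^{-1/2})^2+k\ell_n\bigr)\Bigr\}.$$
For $\Lambda(s)=s$, the class is $A(\mathcal D)$ and we write $\Psi_n(\tau)$. Since $T_k\le k$, we always have $\Psi_n(\tau,\Lambda)\ge\ell_n^{1/2}$.

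The general lower bounds involve two characteristics of the dictionary:
$$\nu(\mathcal D)=\inf_{u\in\mathcal H,\ \|u\|=1}\|u\|_{\mathcal D},\qquad \omega_{\mathcal D}(\varepsilon)=\sup_{h\in A(\mathcal D),\ \|h\|\le\varepsilon}\operatorname{dist}\bigl(h,\tfrac15A(\mathcal D)\bigr).$$

**Theorem 1** *For any dictionary $\mathcal D$ and any $\tau$, let $E_k$ be the supremum of $\|f-f_k\|$ over $f\in A(\mathcal D)$ and all realizations of the WRPGA. If $\nu=\nu(\mathcal D)>0$, then $E_k^2\le\prod_{i\le k}(1-t_i^2\nu^2)$. If $\nu=0$, then*
$$\limsup_{k\to\infty}\sqrt k\,E_k\ge\frac1{1050}.$$

To treat the weakness sequence, we consider atoms with a free constant term. We say that $\mathcal D$ *has an intercept* if
$$\mathcal D=\{\alpha+bg:\ \alpha^2+b^2=1,\ g\in\mathcal G\}$$
for a dictionary $\mathcal G$ of mean-zero functions, and the search sets have the form
$$\mathcal D^{(n)}=\{\sqrt{1-b^2}+bg:\ g\in\mathcal G^{(n)},\ b\in I_n\},\qquad I_n=\{\pm2^{-i}:0\le i\le\lceil\log_2n\rceil\},$$
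with increasing sets $\mathcal G^{(n)}\subset\mathcal G$. A step is *lazy* if it selects, among the atoms allowed by (1), one with the least $|b|$.

**Theorem 2** *Let the atoms of $\mathcal D$ be bounded by $G$. There are $c=c(B,G)>0$ and $n_0=n_0(B,G,a,\kappa)$ with the following property. For $n\ge n_0$, each assertion below holds with probability at least $1/2$ for a suitable nonrandom $f\in A(\mathcal D)$ with $|f|\le1/2$.*

*(i) For any given $\rho$ with $f_\rho=f$, every realization with an exact first step satisfies*
$$\|f_{\mathbf z}-f\|\ge c\,\omega_{\mathcal D}(c\,\ell_n^{1/4}).$$

*(ii) Suppose that $\mathcal D$ has an intercept and $\ell_n^{1/2}\le\Psi\le\Psi_n(\tau)$. For any given $\rho$ with $f_\rho=f$, an exact first step followed by lazy steps gives*
$$\|f_{\mathbf z}-f\|\ge c\,\omega_{\mathcal G}(c\,\Psi^{1/2}).$$
*Here $f$ depends on $n$ and $\tau$ only through $\Psi$.*

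*(iii) Let $N\ge1$ be given. For noise-free data $y=f(x)$, every realization with an exact first step satisfies*
$$\min_{1\le k\le N}\|\Pi f_k-f\|\ge c\,\omega_{\mathcal D}(cN^{-1/2}).$$

For the sharpness of (6) on all classes, let $X$ consist of two disjoint circles $X_1,X_2$, with uniform probability measure. Put $\chi_\iota=\sqrt2\,\mathbf 1_{X_\iota}$. Let
$$P(x)=\sqrt6\sum_{m\ge1}2^{-m}\cos mx$$
be the centered, normalized Poisson kernel, and define
$$\mathcal P=\{\chi_\iota\,(\alpha+bP(\cdot-\zeta)):\ \iota\in\{1,2\},\ \alpha^2+b^2=1,\ \zeta\in[0,2\pi)\}.$$
In the search sets, take $b\in I_n$, $\alpha=\sqrt{1-b^2}$, and $\zeta$ a multiple of $2\pi/2^{\lfloor\log_2n\rfloor}$. They have at most $n^2$ elements, and we take $a=2$. Condition (N) holds because $P$ is Lipschitz and $\sqrt3\chi_\iota$ is the sum of two search atoms with $b=\pm1/2$. Lazy steps are defined as before.

**Theorem 3** *For the dictionary $\mathcal P$ there are positive constants $c,C,n_0$, depending at most on $B$ and $\kappa$, such that*
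$$c\,\Psi_n(\tau,\Lambda)\le R_n(\mathcal K_\Lambda,\tau)\le C\,\Psi_n(\tau,\Lambda)$$
*for all $n\ge n_0$, all weakness sequences $\tau$ and all majorants $\Lambda$.*

## 4 Proofs of the main results

The first lemma supplies difficult targets. Facts of this kind are familiar in the theory of nondegenerate interpolation couples; compare [13, 14]. We give a direct proof with explicit constants.

**Lemma 4.1** *If $\nu(\mathcal D)=0$, then $\omega_{\mathcal D}(\varepsilon)\ge\varepsilon/5$ for arbitrarily small $\varepsilon>0$. Every uniformly bounded dictionary in $L^2_{\rho_X}$ with infinite-dimensional span has $\nu(\mathcal D)=0$.*

*Proof* Write $|h|_1=\|h\|_{\mathcal A_1(\mathcal D)}$ and $\Phi(h)=(\|h\|\,|h|_1)^{1/2}$. Suppose that $\omega_{\mathcal D}(\varepsilon)<\varepsilon/5$ for all $0<\varepsilon\le\varepsilon_0$. Fix $u\in\mathcal H$ and put
$$L=\sup_{0\ne h\in\mathcal A_1(\mathcal D)}|\langle u,h\rangle|/\Phi(h).$$
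This is finite because $\|h\|\le|h|_1$.

If $0<\|h\|\le\varepsilon_0|h|_1$, apply the supposition to $h/|h|_1$. It gives $v$ with $|v|_1\le|h|_1/5$ and $\|h-v\|\le\|h\|/5$. Both $\Phi(v)$ and $\Phi(h-v)$ are then at most $\frac{\sqrt6}5\Phi(h)$, so
$$|\langle u,h\rangle|\le\tfrac{\sqrt{24}}5L\,\Phi(h).$$
If $\|h\|>\varepsilon_0|h|_1$, then
$$|\langle u,h\rangle|\le\|u\|_{\mathcal D}|h|_1\le\varepsilon_0^{-1/2}\|u\|_{\mathcal D}\Phi(h).$$
Since $\sqrt{24}<5$, the two cases give $L\le\varepsilon_0^{-1/2}\|u\|_{\mathcal D}$.

The bipolar theorem now yields
$$|h|_1=\sup_{\|u\|_{\mathcal D}\le1}\langle u,h\rangle\le\varepsilon_0^{-1/2}\Phi(h),$$
that is, $|h|_1\le\|h\|/\varepsilon_0$ on $\mathcal A_1(\mathcal D)$. This space is dense in $\mathcal H$, so $\|u\|\le\|u\|_{\mathcal D}/\varepsilon_0$ for all $u\in\mathcal H$. Thus $\nu(\mathcal D)\ge\varepsilon_0$, which proves the first assertion.

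If $\nu(\mathcal D)>0$, then $A(\mathcal D)$ contains a ball of $\mathcal H$, again by the bipolar theorem. For a uniformly bounded dictionary this gives $\mathcal H\subset L^\infty$. By Grothendieck's theorem [16, Theorem 5.2], a closed subspace of $L^2$ of a probability measure that is contained in $L^\infty$ is finite-dimensional. □

The next lemma controls the rescaling. It does not use the selection rule.

**Lemma 4.2** *Let $f_i$ be generated by (2) with arbitrary unit vectors $\varphi_i$. Let $1\le j\le k$, $f_j\ne0$, and $\Delta=\|f-f_j\|^2-\|f-f_k\|^2$. Then $\sum_{i=j+1}^k\lambda_i^2\le\Delta$. If*
$$\Delta+\Bigl(\Delta\sum_{i=j+1}^k\langle f,\varphi_i\rangle^2\Bigr)^{1/2}\le\tfrac14\|f_j\|^2,\tag{7}$$
*then*
$$f_k=c_jf_j+\sum_{i=j+1}^kc_i\lambda_i\varphi_i,\qquad 0<c_j,\dots,c_k<2.\tag{8}$$

*Proof* The first claim follows from (3). Put
$$z_i=\lambda_i\langle f_{i-1},\varphi_i\rangle=\lambda_i\langle f,\varphi_i\rangle-\lambda_i^2.$$
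By (7) and the Cauchy–Schwarz inequality, $\sum_{i=j+1}^k|z_i|\le\frac14\|f_j\|^2$. For $j<i\le k$, (3) gives
$$\|\hat f_i\|^2=\|f_{i-1}\|^2+2z_i+\lambda_i^2\ge\tfrac12\|f_j\|^2,\qquad\langle f,\hat f_i\rangle=\|\hat f_i\|^2-z_i.$$
Hence $s_i=1-z_i/\|\hat f_i\|^2$ and $\sum_{i=j+1}^k|s_i-1|\le1/2$. Every product of consecutive factors among $s_{j+1},\dots,s_k$ therefore lies in $(0,e^{1/2}]$. Expanding (2) gives (8). □

In the empirical setting, this expansion gives (8) as an identity of functions on $X$.

**Lemma 4.3** *Suppose that $\mathcal D$ has an intercept or equals $\mathcal P$, and that $1/2\le\|\psi\|_n\le2$ on $\mathcal D^{(n)}$. If step $i$ is lazy, its atom satisfies $|b_i|\le8t_i+1/n$. Consequently, over the lazy steps $i\le k$,*
$$\sum b_i^2\le128T_k+k\ell_n.\tag{9}$$

*Proof* We may assume $t_i<1/8$. Let $r$ be the residual. Write a maximizing atom as $\alpha^*\chi+b^*g$, where $\chi=1$ and $g\in\mathcal G^{(n)}$, or $\chi=\chi_\iota$ and $g=\chi_\iota P(\cdot-\zeta)$. Put $Z=|\langle r,\chi\rangle_n|+|\langle r,g\rangle_n|$. The maximal normalized correlation is at most $2Z$.

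For $b\in I_n\cap(0,1/2]$, one of the atoms $\sqrt{1-b^2}\,\chi\pm bg$ has normalized correlation at least $bZ/2$ in absolute value. It obeys (1) when $b\ge4t_i$, and the least such $b$ is at most $\max\{8t_i,1/n\}$. Inequality (9) follows because $2/n^2\le\ell_n$. □

We also use a known deviation bound. It is established in the proof of [2, Theorem 3.1]; see also [1, Lemma 4.2 and (47)–(49)]. The failure probability for a given $k$ is bounded there by $Cn^{2-3k}$, and we sum over $k$.

**Lemma 4.4** *With probability at least $1-C(B,a)/n$, for all $k\ge1$ and every linear combination $v$ of at most $k$ elements of $\mathcal D^{(n)}$,*
$$\|\Pi v-f_\rho\|^2\le2Q(\Pi v)+\kappa k\ell_n+1/n.\tag{10}$$

*Proof of Theorem 1* The case $\nu>0$ follows from (1) and (3).

For the lower bound, fix $k$ and put $\beta=1/20$ and $\varepsilon=\beta/(10\sqrt k)$. Take $g_0\in\mathcal D$ and $h\in A(\mathcal D)$ with $\|h\|\le\varepsilon$, and let $f=\beta g_0+h$. Choose a first atom that obeys (1) and correlates with $f$ at least as strongly as $g_0$ does. Then
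$$\|f-f_1\|\le\|f-\beta g_0\|\le\varepsilon,\qquad 0.9\beta\le\|f_1\|\le\|f\|\le1.1\beta.$$
For $j=1$, the left side of (7) is at most $\varepsilon^2+1.1\beta\varepsilon\sqrt k\le0.12\beta^2$, so (7) holds. Since $f_1$ is a multiple of one atom, (8) gives
$$\|f_k-\beta g_0\|_{\mathcal A_1(\mathcal D)}\le2(1.1\beta+\varepsilon\sqrt k)+\beta<1/5.$$
Thus $\|f-f_k\|\ge\operatorname{dist}(h,\frac15A(\mathcal D))$. The algorithm is homogeneous and $\frac{20}{21}f\in A(\mathcal D)$, so
$$E_k\ge\tfrac{20}{21}\,\omega_{\mathcal D}\bigl(1/(200\sqrt k)\bigr).$$
Let $\varepsilon_i\to0$ be given by Lemma 4.1. Taking $k=\lfloor(200\varepsilon_i)^{-2}\rfloor$ and using the monotonicity of $\omega_{\mathcal D}$ completes the proof. □

*Proof of Theorem 2* We treat the three parts together. In (i) and (iii), put $\mathcal G=\mathcal D$ and $\mathcal G^{(n)}=\mathcal D^{(n)}$, and give every atom the parameters $\alpha=0$, $b=1$. Set $\Psi=\ell_n^{1/2}$ in (i) and $\Psi=1/N$ in (iii). Write the selected atoms as $\psi_i=\alpha_i+b_ig_i$, with $\varphi_i=\psi_i/\|\psi_i\|_n$.

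*Step 1: the target.* Put
$$\gamma=\frac1{4G},\qquad\beta=\frac\gamma{100},\qquad\delta=\Bigl(\frac{\beta^2}{320B}\Bigr)^2,\qquad\varepsilon^2=\frac{\delta\Psi}{1300}.$$
Fix $g_0$ belonging to all $\mathcal G^{(n)}$. Choose $h\in A(\mathcal G)$ with
$$\|h\|\le\varepsilon,\qquad\operatorname{dist}(h,\tfrac15A(\mathcal G))\ge\tfrac12\omega_{\mathcal G}(\varepsilon),$$
and let $f=\beta g_0+\gamma h$. Since $G\ge1$, we have $f\in A(\mathcal D)$, $|f|\le1/2$ and $\gamma\varepsilon\le\beta/4$.

By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$,
$$\tfrac12\le\|\psi\|_n\le2,\qquad|\langle y,\psi\rangle_n-\langle f,\psi\rangle|\le\beta/4\qquad(\psi\in\mathcal D^{(n)}).\tag{11}$$
In (ii) we have $Ey=0$, so also $|\langle y,1\rangle_n|\le B\sqrt{2\ell_n}$ with probability at least $1-2/n$. We work on these events.

By (11), $|\langle y,\psi\rangle_n|\le3\beta/2$ on $\mathcal D^{(n)}$, and $\langle y,g_0\rangle_n\ge\beta/2$. The exact first step therefore satisfies
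$$\beta/4\le|\lambda_1|=\|f_1\|_n\le3\beta,\qquad Q(f_1)\le Q(\beta g_0).\tag{12}$$

*Step 2: a sufficient condition for a large error.* For $k\ge1$, put
$$\Delta=Q(f_1)-Q(f_k),\qquad W=1+\sum_{i=2}^k(b_i^2+\ell_n\alpha_i^2).$$
We claim that
$$\Delta W\le\delta\quad\Longrightarrow\quad\|\Pi f_k-f\|\ge\tfrac\gamma2\,\omega_{\mathcal G}(\varepsilon).\tag{13}$$
Step 1 gives $|\langle y,\varphi_i\rangle_n|\le2(B\sqrt{2\ell_n}\,|\alpha_i|+|b_i|)$, and hence $\sum_{i=2}^k\langle y,\varphi_i\rangle_n^2\le16B^2W$. For the empirical iteration with $j=1$, the left side of (7) is at most
$$\delta+4B\sqrt\delta\le5B\sqrt\delta=\beta^2/64\le\tfrac14\|f_1\|_n^2.$$
Lemma 4.2 gives $f_k=d+v$, where $d$ is a constant, equal to zero in (i) and (iii), and
$$\|v\|_{\mathcal A_1(\mathcal G)}\le4\Bigl(|\lambda_1|+\sum_{i=2}^k|\lambda_ib_i|\Bigr)\le4\bigl(3\beta+\sqrt{\Delta W}\bigr)\le16\beta.$$
Also $\|f_k\|_n=(\lambda_1^2+\Delta)^{1/2}\le4\beta$, so $|d|\le4\beta+16\beta G$. It follows that $|f_k|\le36\beta G<B$, and $\Pi f_k=f_k$.

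In (ii), the function $v-f$ has mean zero. Hence in all three parts
$$\|f_k-f\|\ge\|v-f\|=\gamma\,\|h-(v-\beta g_0)/\gamma\|.$$
Since $17\beta/\gamma<1/5$, the function $(v-\beta g_0)/\gamma$ belongs to $\frac15A(\mathcal G)$. This proves (13).

*Step 3: part (iii).* Here $Q\ge0$ and $Q(\beta g_0)=\gamma^2\|h\|_n^2$. By Markov's inequality, the latter is at most $\varepsilon^2$ with probability at least $15/16$. Then $\Delta\le\varepsilon^2$ and $W=k$, so (13) applies to every $k\le N$.

*Step 4: parts (i) and (ii).* The quantity $Q(\beta g_0)$ is the average of the independent variables
$$\gamma h(x_i)\bigl(2y_i-f(x_i)-\beta g_0(x_i)\bigr).$$
Each has mean $\gamma^2\|h\|^2\le\varepsilon^2$ and variance at most $16B^2\varepsilon^2$. By Chebyshev's inequality, $Q(\beta g_0)\le2\varepsilon^2$ outside an event of probability at most $16B^2/(n\varepsilon^2)$. This bound tends to zero uniformly, because $\Psi\ge\ell_n^{1/2}$.

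Assume this inequality and (10), and let $k=k^*$. By (10), (4) and (12),
$$-\tfrac12\kappa k\ell_n-\tfrac1{2n}\le Q(\Pi f_k)\le2\varepsilon^2+\kappa\ell_n-\kappa k\ell_n.$$
For $n\ge n_0$ we have $2\kappa\ell_n+1/n\le\varepsilon^2$. Therefore
$$\kappa k\ell_n\le5\varepsilon^2,\qquad\Delta\le Q(f_1)-Q(\Pi f_k)\le5\varepsilon^2.$$
In particular, $k\ell_n\le\Psi/2$.

In (i) this gives $W=k\le1/\Psi$. In (ii), the inequality $\Psi\le1/T_k+k\ell_n$ gives $T_k\le2/\Psi$, and then (9) gives
$$W\le1+128T_k+2k\ell_n\le260/\Psi.$$
In both cases $\Delta W\le\delta$, and (13) applies.

For $n\ge n_0$, the events used in each part hold together with probability at least $1/2$. Take $c=\min\{\gamma/2,(\delta/1300)^{1/2}\}$. □

*Proof of Theorem 3* The upper bound follows from (6) and the trivial bound $4B^2$.

For the lower bound we put a large oscillation on $X_1$ and a small one on $X_2$. Once the first has been fitted, it prevents the rescaling from amplifying the second. Below, $C$ denotes absolute constants, and $c_0\in(0,1)$ is a small absolute constant on which they do not depend. We choose $c_0$ in Step 3 and $n_0$ last.

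*Step 1: the target.* Write $\Psi=\Psi_n(\tau,\Lambda)$ and put
$$\varepsilon^2=c_0^2\Psi/32,\qquad k_0=1+\lfloor\varepsilon^2/\ell_n\rfloor,\qquad S=\max\{1,T_{k_0}\}\le k_0.$$
Since $\Psi\ge\ell_n^{1/2}$, we have $k_0\ell_n\le c_0\Psi/4$ for $n\ge n_0$. The definition of $\Psi$, together with $\Lambda(1)\ge1$, then gives $\Lambda(S^{-1/2})^2\ge\Psi/2$.

Choose $\sigma=2^{-m}$, $m\ge1$, with $c_0/(4S)<\sigma^2\le c_0/S$. Then
$$\sigma^2\ge\ell_n,\qquad\sigma^2T_{k_0}\le c_0,\qquad\Lambda(\sigma)^2\ge\sigma^2S\,\Lambda(S^{-1/2})^2\ge4\varepsilon^2.\tag{14}$$
Let $u_\iota=\sqrt2\,\chi_\iota\cos mx$. This is a unit vector, $|u_\iota|\le2$, and $|\langle u_\iota,\psi\rangle|\le2\sigma|b|$ for every atom $\psi$ with parameter $b$. Moreover,
$$u_\iota=\frac1{\sqrt3\,\pi\sigma}\int_0^{2\pi}\cos(m\zeta)\,\chi_\iota P(\cdot-\zeta)\,d\zeta.\tag{15}$$
The representing measure has total variation at most $1/\sigma$.

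Take noise-free data
$$y=f=\varepsilon(u_1+\eta u_2),$$
where $\eta\in(0,1)$ is an absolute constant fixed in Step 2. We have $|f|\le2\varepsilon\le B$. By (14) and (15),
$$K(f,s)\le2\varepsilon\min\{1,s/\sigma\}\le\Lambda(s),$$
so $f\in\mathcal K_\Lambda$.

Consider the search atoms together with the $4m+2$ orthonormal trigonometric functions of degree at most $m$ on the two circles. They are bounded by $4$, and $m\le\log_2n$. By Hoeffding's inequality there is an absolute $C_0$ such that, with probability at least $1/2$, all their pairwise empirical inner products are within $C_0\sqrt{\ell_n}$ of the true ones. We work on this event.

For large $n$, it follows that
$$\tfrac12\|v\|\le\|v\|_n\le2\|v\|\tag{16}$$
for all search atoms $v$ and all $v$ in the span of those trigonometric functions. In particular, $\varepsilon/2\le\|y\|_n\le3\varepsilon$. For a normalized search atom $\varphi$ with parameter $b$,
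$$|\langle u_\iota,\varphi\rangle_n|\le4\sigma|b|+2C_0\sqrt{\ell_n}\le C_1\sigma,\qquad C_1=4+2C_0.\tag{17}$$
Comparison with $k=1$ in (4) gives $\kappa(k^*-1)\ell_n\le9\varepsilon^2$. Hence $k^*\le k_0$.

*Step 2: the realization.* Take exact steps with atoms supported on $X_1$ for as long as this is possible, and lazy steps thereafter. Let $j$ be the number of steps in the first phase. If $k^*\le j$, then $f_{\mathbf z}$ vanishes on $X_2$ and $\|f_{\mathbf z}-f\|\ge\eta\varepsilon$.

Suppose that $j<k^*$, and let $r=y-f_j$. On $X_2$ we have $r=\eta\varepsilon u_2$, and the maximal correlation with $r$ is attained there. By (16) and (17), $|\langle r,\psi\rangle_n|\le2C_1\eta\varepsilon\sigma$ for all search atoms.

Every $\chi_\iota P(\cdot-\zeta)$ is uniformly within $C/n$ of a search atom, and $\|r\|_n\le3\varepsilon$. Thus (3) and (15) give
$$\|r\|_n^2=\langle r,y\rangle_n\le\frac{2\varepsilon}\sigma\Bigl(2C_1\eta\varepsilon\sigma+\frac{C\varepsilon}n\Bigr).$$
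Set $\eta=1/(200C_1)$. Since $n\sigma\ge\sqrt n$, for large $n$ we obtain
$$\|r\|_n^2\le\varepsilon^2/40,\qquad\|f_j\|_n^2=\|y\|_n^2-\|r\|_n^2\ge\varepsilon^2/5.\tag{18}$$
In particular, $j\ge1$.

*Step 3: the second phase.* Let $k=k^*$. By (9), (14) and (17),
$$\sigma^2\sum_{i=j+1}^kb_i^2\le Cc_0,\qquad\sum_{i=j+1}^k\langle y,\varphi_i\rangle_n^2\le Cc_0\varepsilon^2.$$
Together with (18), this verifies (7) when $c_0$ is small.

Since $f_j=0$ on $X_2$, Lemma 4.2 shows that $w=f_k\mathbf 1_{X_2}$ is a multiple of $\chi_2$ plus a sum $\sum e_i\chi_2P(\cdot-\zeta_i)$, where
$$\sigma\sum|e_i|\le4\sigma\sum_{i=j+1}^k|\lambda_ib_i|\le C\sqrt{c_0}\,\varepsilon.$$
Split $w=w'+w''$, where $w'$ contains the frequencies below $m$. The series defining $P$ gives
$$\|w''\|_\infty\le C\sigma\sum|e_i|\le\eta\varepsilon/4$$
when $c_0$ is small. Since $\|w\|_n\le\|f_k\|_n\le3\varepsilon$, (16) gives $\|w'\|\le8\varepsilon$. Hence $\|w\|\le9\varepsilon$.

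Finally, $w'\perp u_2$ and $|w-\Pi w|\le w^2$. As $\varepsilon\le c_0$, for small $c_0$ we get
$$|\langle f_{\mathbf z},u_2\rangle|\le\|w''\|+2\|w\|^2\le\eta\varepsilon/4+162\varepsilon^2\le\eta\varepsilon/2.$$
But $\langle f,u_2\rangle=\eta\varepsilon$. Thus $\|f_{\mathbf z}-f\|\ge\eta\varepsilon/2$ with probability at least $1/2$, and the risk is at least $\eta^2c_0^2\Psi/256$. □

## 5 Exact convergence rates and universal consistency

We first remove the modulus $\omega$ from Theorem 2.

**Corollary 5.1** *Let $\mathcal D$ be bounded by $G$ and have infinite-dimensional span. There is $c=c(B,G)>0$ such that, for every $\tau$,*
$$\limsup_{n\to\infty}\ \ell_n^{-1/2}R_n(A(\mathcal D),\tau)\ge c.$$
*If $\mathcal D$ has an intercept and $\sum t_k^2=\infty$, then also*
$$\limsup_{n\to\infty}\ R_n(A(\mathcal D),\tau)/\Psi_n(\tau)\ge c.$$

*Proof* Let $x_n$ denote $\ell_n^{1/2}$ or $\Psi_n(\tau)$, respectively. This sequence is nonincreasing and tends to zero. Since $x_{n+1}/x_n\ge\ell_{n+1}/\ell_n$, the ratio of consecutive terms tends to $1$.

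Theorem 2 gives $R_n\ge\frac12c^2\omega(c\sqrt{x_n})^2$, with $\omega=\omega_{\mathcal D}$ or $\omega_{\mathcal G}$. Let $\varepsilon_i\to0$ be given by Lemma 4.1, and take the largest $n$ with $c\sqrt{x_n}\ge\varepsilon_i$. Along these $n$, we have $R_n\ge(c^4/50-o(1))x_n$. □

*Remark 1* For standard kernels the first bound holds for all large $n$, with a constant depending on the kernel. Let $\mathcal D=\{\pm F(\cdot-\zeta)\}$ on the circle with uniform measure, where $F$ is bounded and $\|F\|=1$. For $m\ge1$ with $\hat F(m)\ne0$, the function
$$h=\frac1{2\pi}\int_0^{2\pi}\cos(m\zeta)F(\cdot-\zeta)\,d\zeta$$
lies in $A(\mathcal D)$ and satisfies $\|h\|=|\hat F(m)|/\sqrt2$ and $\|h\|_{\mathcal D}=2\|h\|^2$. Testing against $h$ gives $\operatorname{dist}(h,\frac15A(\mathcal D))\ge\frac35\|h\|$.

Hence $\omega_{\mathcal D}(\varepsilon)\ge c\varepsilon$ for all small $\varepsilon$, provided that for some $L$ the numbers $|\hat F(m)|$ meet $[s/L,s]$ for all small $s$. This covers $P$, the threshold unit $\operatorname{sgn}\cos x$ and the ReLU unit $2\max\{\cos x,0\}$. Taking $h=\sigma u_1$ gives the same conclusion for $\mathcal P$.

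*Remark 2* Inequalities (18) and (20) of [1] bound the unsquared error $E\|f_{\mathbf z}-f_\rho\|$ with a last term $Ck\ell_n$. For $t_k=1$ they would give $O(\ell_n^{1/3})$ on $A(\mathcal D)$. Theorem 2(i) and Lemma 4.1 give at least $c\ell_n^{1/4}$ infinitely often, for every dictionary in Corollary 5.1. That term therefore needs the square root which is dropped in [1, (53)].

**Corollary 5.2** *Let $\mathcal D=\mathcal P$, $t_k=t_0$, $M\ge1$, $1\le p<2$ and $\Lambda(s)=Ms^{2/p-1}$. For $n\ge n_0$,*
$$R_n(\mathcal K_\Lambda,\tau)\asymp\min\Bigl\{1,\ M^p\,t_0^{-(2-p)}\Bigl(\frac{\log n}n\Bigr)^{1-p/2}\Bigr\},$$
*uniformly in $M$, $p$ and $t_0$.*

*Proof* Put $\theta=2/p-1$. The terms $M^2(t_0^2k)^{-\theta}$ and $k\ell_n$ are equal at $k=(M^2t_0^{-2\theta}/\ell_n)^{p/2}\ge1$. The minimum of their sum over positive integers lies between their common value and three times that value. Apply Theorem 3. □

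For $p>1$, these classes are the balls of the interpolation space $[\mathcal H,\mathcal A_1(\mathcal D)]_{\theta,\infty}$. By (6), the upper estimate holds for every dictionary satisfying (N). Thus $t_0^{-(2-p)}$ is the exact replacement for the factor $t_0^{-p}$ of [1, Corollary 5.2], and the factor $t_0^{-1}$ of [1, Corollary 5.1] is already optimal.

**Corollary 5.3** *Let $\mathcal D$ be uniformly bounded, have an intercept and an infinite-dimensional span, and satisfy (N). Then $E\|f_{\mathbf z}-f_\rho\|^2\to0$ for all selection rules and all $\rho$ with $f_\rho\in\mathcal H$ if and only if $\sum t_k^2=\infty$.*

*Proof* If the series diverges, let $n\to\infty$ and then $k\to\infty$ in (6). The K-functional tends to zero because $\mathcal A_1(\mathcal D)$ is dense in $\mathcal H$.

If the sum $T$ is finite, apply Theorem 2(ii) with the fixed value $\Psi=\min\{1,1/T\}$. The target does not depend on $n$. By Lemma 4.1 and monotonicity, $\omega_{\mathcal G}$ is positive everywhere, so the risk stays bounded away from zero. □

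We finish with the orthogonal estimator $f_{\mathbf z}^O$. It uses the same selection rule, truncation and stopping rule, but its $k$th iterate is an empirical least squares fit on the first $k$ selected atoms. The determinant argument below is adapted from [7, 15].

**Theorem 4** *Let $\mathcal D=\mathcal P$ and $t_k^{1/k}\to1$. There is $C=C(B,\kappa,\tau)$ such that, for every selection rule and every $\rho$ with $f_\rho\in A(\mathcal P)$,*
$$E\|f_{\mathbf z}^O-f_\rho\|^2\le C\,\frac{\log^2n}n.$$
*This remains true if (4) is restricted to $k\le C\log n$.*

*Proof* By (N), choose $h\in CA(\mathcal D^{(n)})$ with $\|h-f_\rho\|^2\le C/n$. Put $a_k=Q(f_k)-Q(h)$. This sequence is nonincreasing and bounded above by $B^2$.

With probability $1-O(1/n)$, all search atoms have empirical norm in $[1/2,2]$. Work on this event. Let $d_i$ be the empirical distance from the selected atom $\psi_i$ to the span of its predecessors. The residual $r=y-f_{i-1}$ is orthogonal to that span, so
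$$\|r\|_n^2=\langle r,y-h\rangle_n+\langle r,h\rangle_n\le\tfrac12\|r\|_n^2+\tfrac12\|y-h\|_n^2+\langle r,h\rangle_n.$$
For $i\le k$, it follows that
$$a_k\le a_{i-1}\le2\langle r,h\rangle_n\le Ct_i^{-1}|\langle r,\psi_i\rangle_n|\le CBd_i/t_i.\tag{19}$$

The product $d_1\cdots d_k$ is the square root of the empirical Gram determinant. It therefore equals the product of the $k$ singular values of the map $(e_i)\mapsto\sum e_i\psi_i$. Truncating the Fourier series approximates all atoms uniformly, within $C2^{-j/4}$, by one space of dimension at most $j$. Hence the $(j+1)$st singular value is at most $C\sqrt k\,2^{-j/4}$.

Taking the geometric mean of the bounds (19) gives
$$a_k\le C\sqrt k\,2^{-k/8}(t_1\cdots t_k)^{-1/k}=2^{-k/8+o(k)}.$$
Thus $Ea_k\le C/n$ for some deterministic $k\le C\log n$.

On the event of Lemma 4.4, (10) and (4) give
$$\|f_{\mathbf z}^O-f_\rho\|^2\le2Q(f_k)+2\kappa k\ell_n+1/n.$$
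Off that event, the same inequality holds with $12B^2$ added on the right, because $Q\ge-4B^2$. Since $EQ(f_k)=Ea_k+\|h-f_\rho\|^2\le C/n$, taking expectations finishes the proof. □

*Remark 3* Theorems 3 and 4 give the following worst-case risks on $A(\mathcal P)$.

| Weakness sequence | WRPGLA | Orthogonal estimator |
|---|---|---|
| $t_k=1$ | $\asymp(\log n/n)^{1/2}$ | $O(\log^2n/n)$ |
| $t_k=k^{-1/2}$ | $\asymp1/\log n$ | $O(\log^2n/n)$ |
| $t_k=k^{-1}$ | $\asymp1$ | $O(\log^2n/n)$ |

Our results do not exclude a smaller risk for the RPGA under a different stopping rule, but they bound its cost. By Theorem 2(iii) and Remark 1, any rule that stops within $N$ steps has worst-case risk at least $c/N$ on $A(\mathcal P)$. Matching the bound of Theorem 4 therefore requires at least $cn/\log^2n$ searches of the dictionary, whereas the OGA uses $O(\log n)$.

Two questions remain open. One is whether Corollary 5.1 holds, up to an arbitrarily slowly vanishing factor, for a single regression function independent of $n$. The other is to characterize the dictionaries for which the rate in Corollary 5.2 is sharp when $p>1$.
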